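# The Dimension of Fractal Landscapes in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of policy optimization looks fractal when the closed-loop dynamics is chaotic, but the general results behind this picture are Hölder bounds, which constant functions also satisfy. We prove that the landscape is fractal and compute its dimension. Take any smooth deterministic system on a compact state space, any smooth policy with $N$ parameters, and any smooth cost satisfying a weak observability condition. For almost every discount factor $\gamma$, the graph of the objective has local dimension exactly $N+1+\log\gamma/\lambda$ at almost every parameter whose sensitivity exponent $\lambda$ exists and exceeds $-\log\gamma$. No hyperbolicity, invariant measure or restriction on the state dimension is assumed. For a scalar state and parameter, we also show that the Hausdorff and box dimensions of the whole landscape agree and are given by a variational formula.

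## 1 Introduction

Wang, Herbert and Gao [25] proposed that policy gradient methods can fail because the objective $J$ is fractal, meaning that its graph has Hausdorff dimension larger than the number $N$ of parameters. They proved that $J$ is Hölder continuous with exponent $-\log\gamma/\lambda$ when trajectories separate at rate at most $\lambda>-\log\gamma$. This bounds the dimension only from above. They gave numerical evidence for fractality, suggested that it holds whenever the cost distinguishes trajectories and $\gamma$ is near $1$, and left the question open [25, Remark 4.3].

A lower bound on Hausdorff dimension needs more than non-differentiability or a sharp Hölder exponent. One must show that the values of $J$ on a small ball are spread across its range of oscillation. Even for the Weierstrass function, which is the value function of $s\mapsto bs \bmod 1$, the dimension was found only in 2018 [23]. Later results also rely on uniform expansion, which control systems rarely have.

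We answer the question for arbitrary smooth dynamics and almost every $\gamma$.

- At typical chaotic parameters the landscape has dimension $N+1+\log\gamma/\lambda$ (Theorem 4.1), and almost no direction is a descent direction (Corollary 4.2).
- Chaos on a null set of parameters can already make the landscape fractal. For scalar systems we determine the dimension of the whole graph (Theorem 4.6). This covers the logistic model of [25].
- The sampling method of [25] recovers the local dimension in the small-noise limit (Theorem 5.1).

Some discount factors have to be excluded, since reward shaping can flatten the landscape at any prescribed $\gamma$.

The main new step is Proposition 4.4. It says that parameters whose returns nearly agree on a short interval of discount factors generate only subexponentially many distinguishable trajectories. A Kakeya-type estimate of Zahl [28] converts this into a statement about a single typical discount factor.

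Section 3 fixes the setting and Section 4 contains the main results. Section 5 treats estimation from samples and Section 6 gives examples. The longer proofs are in the appendices.

## 2 Related work

**Chaos in policy optimization.** Exploding gradients in chaotic simulations are studied in [17, 20]. Hölder bounds appear in [25] and in [9], which also exhibits a nowhere differentiable value function. The smoothing caused by exploration noise is analyzed in [26].

**Dimension of Weierstrass-type graphs.** Box dimensions over uniformly hyperbolic or expanding maps go back to [12, 2]. Hausdorff dimensions were obtained in [14, 1, 23], and with random phases in [10]. Ren and Shen [21] proved a dichotomy between smoothness and the expected dimension for analytic costs over $s\mapsto bs \bmod 1$. It has been extended to real $b>1$ [29]. Li, Pan, Tong and Xu [15] extended it to $C^r$ costs as part of a theorem on surface repellers. These dichotomies cover every $\gamma\in(1/b,1)$, so our results do not contain them. By giving up a null set of discount factors, we can allow critical points, neutral and contracting directions, any state dimension, and dynamics that changes with the parameter.

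**Methods.** Varying the contraction ratio is classical for Bernoulli convolutions [24], where it is combined with a transversality condition. We use Zahl's estimate in place of transversality. The link between such estimates and projections is due to [11]; see also [8]. Our stopping times follow Yomdin [27], and our good levels are Pliss-type times in the spirit of Burguet's geometric times [6]. Lemma B.1 adapts an argument of Bowen [3], and Proposition 3.1 uses the parameter count of [22]. Extracting horseshoes from entropy goes back to Misiurewicz [18] and Katok [13].

## 3 Preliminaries

### 3.1 Closed-Loop Systems and Observable Costs

Let $\Theta=[0,1]^N$. A system $s_{t+1}=f(s_t,a_t)$ and a deterministic policy $a_t=\pi_\theta(s_t)$ give the closed-loop map $F_\theta(s)=f(s,\pi_\theta(s))$. Write $c(\theta,s)$ for the cost of the pair $(s,\pi_\theta(s))$. The objective is
$$J_\gamma(\theta)=\sum_{t\ge0}\gamma^t c_t(\theta),\qquad c_t(\theta)=c(\theta,s_t(\theta)),\qquad s_t(\theta)=F_\theta^t(s_0(\theta)).$$
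The initial state may be constant. Letting it depend on $\theta$ makes the value function of a fixed policy a special case.

A Bowen ball of length $r$ and radius $\eta$ is a set $\{s':|F_\theta^ts'-F_\theta^ts|<\eta\text{ for }0\le t<r\}$. A set has *zero entropy* [4] if, for all $h,\eta>0$, it has countable covers by Bowen balls of radius $\eta$ and lengths $r_i$ with $\sum e^{-hr_i}$ arbitrarily small. Points have zero entropy, and the property is preserved by countable unions. Our assumptions are:

- **(A.1)** The maps $(\theta,s)\mapsto F_\theta(s)$, $c$ and $s_0$ are $C^\infty$ on the ambient Euclidean spaces.
- **(A.2)** There is a compact $\mathcal S\subset\mathbb R^n$ with $s_0(\theta)\in\mathcal S$ and $F_\theta(\mathcal S)\subset\mathcal S$ for all $\theta\in\Theta$.
- **(A.3)** For each $\theta\in\Theta$, the states in $\mathcal S$ that produce any given cost sequence $(c(\theta,F_\theta^ts))_{t\ge0}$ form a set of zero entropy.

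Assumption (A.3) says that no chaos is invisible to the cost. It holds if each cost sequence comes from at most countably many states. It is also generic for every system, as shown in Appendix C.

**Proposition 3.1.** *Assume (A.1) and (A.2). For Lebesgue almost every polynomial $P(s)$ of degree at most $2N+4n+1$, the cost $c+P$ satisfies (A.3).*

### 3.2 Sensitivity Exponents

Put $x_t(\theta)=(\theta,s_t(\theta))$. Let $\lambda_-(\theta)$ and $\lambda_+(\theta)$ be the lower and upper limits, as $t\to\infty$, of
$$\frac1t\log\max_{u\le t}\|Dx_u(\theta)\|.$$
They are finite and nonnegative. When they agree we write $\lambda(\theta)$. They measure the growth of the Jacobian computed by backpropagation through time. For a value function, $\lambda_+$ is the positive part of the maximal Lyapunov exponent.

### 3.3 Dimensions of Landscapes

For $E\subset\Theta$ let $\mathcal L_\gamma(E)=\{(\theta,J_\gamma(\theta)):\theta\in E\}$, and put
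$$B_\gamma(\theta,\delta)=\{\theta'\in\Theta:\ |\theta'-\theta|\le\delta,\ |J_\gamma(\theta')-J_\gamma(\theta)|\le\delta\}.$$
The *local dimensions* $\underline d_\gamma(\theta)$ and $\overline d_\gamma(\theta)$ are the lower and upper limits of $\log \mathrm{Leb}(B_\gamma(\theta,\delta))/\log\delta$ as $\delta\to0$. Both are at least $N$.

We use a standard fact about finite measures [7, Proposition 2.3]. A Borel set on which the lower local dimension is at most $d$ has Hausdorff dimension at most $d$. A Borel set of positive measure on which it is at least $d$ has Hausdorff dimension at least $d$.

Constants denoted by $C$ may change from line to line.

## 4 The Dimension of the Landscape

### 4.1 Dimension at Typical Parameters

**Theorem 4.1.** *Assume (A.1)–(A.3). For almost every $\gamma\in(0,1)$ and almost every $\theta\in\Theta$,*
$$N+\Big(1+\frac{\log\gamma}{\lambda_-(\theta)}\Big)_+\le\underline d_\gamma(\theta)\le\overline d_\gamma(\theta)\le N+\Big(1+\frac{\log\gamma}{\lambda_+(\theta)}\Big)_+,$$
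*where a bracket with zero denominator is read as $0$. In particular, for these $\gamma$, if $\lambda_-\ge\lambda>-\log\gamma$ on a set $E$ of positive measure, then*
$$\dim_H\mathcal L_\gamma(E)\ge N+1+\frac{\log\gamma}{\lambda}>N.$$
*If also $\lambda_+\le\lambda$ on $E$, the first of these inequalities is an equality after a null set is removed from $E$.*

**Corollary 4.2.** *Assume (A.1)–(A.3). For almost every $\gamma$, almost every $\theta$ with $\lambda_-(\theta)>-\log\gamma$, and almost every direction $v$, the quotient $(J_\gamma(\theta+rv)-J_\gamma(\theta))/r$ has upper limit $+\infty$ and lower limit $-\infty$ as $r\downarrow0$.*

**Example 4.1.** Constant costs show that some assumption like (A.3) is needed. Exceptional discount factors are unavoidable too. The shaped cost $c(\theta,s)=s-\gamma_*F_\theta(s)$ gives $J_{\gamma_*}=s_0$ by telescoping [19]. For $F_\theta(s)=\theta s(1-s)$ with $\theta\in[3.3,3.9]$, this cost is at most two-to-one in $s$, so it satisfies (A.3).

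### 4.2 From Trajectories to Dimension

The upper bound rests on the following estimate, proved in Appendix B.1. It replaces the uniform divergence bound assumed in [25].

**Proposition 4.3.** *Assume (A.1) and (A.2). For almost every $\theta$ the following holds. If $\gamma,\alpha\in(0,1)$ and $\alpha\lambda_+(\theta)<-\log\gamma$, there is $C$ with $|J_\gamma(\theta')-J_\gamma(\theta)|\le C|\theta'-\theta|^\alpha$ for all $\theta'\in\Theta$.*

For the lower bound we first take $N=1$. Intervals are compact and have positive length. For $\kappa>0$ and an interval $I\subset[0,1]$, define the *separation time*
$$T_\kappa(I)=\min\{t\ge0:\ |I|\sup_I|x_t'|>\kappa\}\in\mathbb N\cup\{\infty\}.$$
It does not decrease when $I$ shrinks.

**Proposition 4.4.** *Assume (A.1)–(A.3) and $N=1$. Given $\varepsilon,\kappa>0$ and $\Gamma=[\gamma_0,\gamma_1]\subset(0,1)$, there are $m,C\ge1$ and $\omega\in(0,1)$ with the following property. Let $T\ge0$ be an integer, $G\subset\Gamma$ an interval, and $A\subset[0,1]$ a set with*
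$$|J_\gamma(\theta)-J_\gamma(\theta')|\le\omega|G|^m\gamma_0^T\qquad(\theta,\theta'\in A,\ \gamma\in G).\tag{1}$$
*Then $A$ is covered by at most $Ce^{\varepsilon T}$ intervals $I$ with $T_\kappa(I)>T$.*

**Proof sketch of Proposition 4.4.** View $A$ as a tree of nested intervals. Where the tree branches heavily, take a divided difference of $J_\gamma$ of high order. This almost annihilates the costs from the distant past, which are nearly polynomial in $\theta$. After normalization, what remains belongs to a compact family of Laurent series in $\gamma$, so (1) forces the coefficients near the present time to be small. Nearby points of $A$ therefore have almost the same costs for a long time, and (A.3) stops the tree from branching much during that time. The full proof is in Appendix B.2.

Appendix B.3 deduces the following criterion.

**Theorem 4.5.** *Assume (A.1)–(A.3) and $N=1$. Let $\nu$ be a finite Borel measure on $[0,1]$. Suppose that for some $D>1$, $\gamma_0\in(0,1)$ and $C,\kappa>0$,*
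$$\nu(I)\le C|I|^{D-1}\gamma_0^{T_\kappa(I)}\quad\text{for all intervals }I\subset[0,1].\tag{2}$$
*Then for almost every $\gamma\in(\gamma_0,1)$ and $\nu$-almost every $\theta$,*
$$\liminf_{\delta\to0}\frac{\log\nu(B_\gamma(\theta,\delta))}{\log\delta}\ge D.\tag{3}$$
*For these $\gamma$, every Borel set $E$ with $\nu(E)>0$ has $\dim_H\mathcal L_\gamma(E)\ge D$.*

**Proof of Theorem 4.1.** Consider the set of $\theta$ satisfying the inequality of Proposition 4.3 with given $C$ and $\alpha$. Its graph meets $O(\delta^{-(N+1-\alpha)})$ dyadic cubes of side $\delta$. Lift Lebesgue measure to the graph of $J_\gamma$. Those of the cubes with mass below $\delta^{N+1-\alpha+\varepsilon}$ have total mass $O(\delta^\varepsilon)$. By Borel–Cantelli, $\overline d_\gamma\le N+1-\alpha$ almost everywhere on the set. Taking countably many $C$ and $\alpha$ proves the upper bound.

For a uniformly random unit vector $v$, the event $|Dx_t(\theta)v|<t^{-2}\|Dx_t(\theta)\|$ has probability $O(t^{-2})$. So for almost every $v$, at almost every $\theta$, it occurs only finitely often. Fix such a $v$, and rationals $\lambda>0$ and $\gamma_0\in(e^{-\lambda},1)$. Up to a null set, $\{\lambda_->\lambda\}$ is covered by the closed sets
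$$E_K=\Big\{\theta:\ \max_{u\le t}|Dx_u(\theta)v|\ge e^{\lambda t}/K\text{ for all }t\Big\},\qquad K=1,2,\dots$$

Restrict the system to a segment parallel to $v$, rescaled to $[0,1]$, and let $\nu$ be length restricted to $E_K$. If $I$ meets $E_K$, then $T_1(I)\le\lambda^{-1}\log(1/|I|)+C$. Since $\nu(I)\le|I|$, condition (2) holds with $D=2+\log\gamma_0/\lambda$.

Condition (3), taken along the segment through $\theta$, is Borel in $(\gamma,\theta)$. By Fubini, for almost every $\gamma>\gamma_0$ and almost every such segment, every subset of $E_K$ of positive length in the segment has a graph of dimension at least $D$. The slicing inequality [16, Theorem 7.7] says that a set has dimension at least $N-1+D$ if its fibers over a positive-measure subset of $\mathbb R^{N-1}$, under a linear projection, have dimension at least $D$. Thus $\dim_H\mathcal L_\gamma(E)\ge N-1+D$ for every $E\subset E_K$ of positive measure.

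By Section 3.3, $\underline d_\gamma\ge N-1+D$ almost everywhere on $E_K$. Taking all $K$, $\lambda$ and $\gamma_0$ proves the lower bound. The remaining assertions follow from Section 3.3. ∎

**Proof of Corollary 4.2.** Work on one of the segments above, with length coordinate $r$. Suppose the upper limit is below $+\infty$ on a subset of $E_K$ of positive length. Then for some integer $p$ there is a smaller subset, still of positive length, on which $J_\gamma-pr$ is nonincreasing. Its graph has dimension at most $1<D$, a contradiction. The same argument applies to $-J_\gamma$. Since almost every $v$ was allowed, Fubini completes the proof. ∎

### 4.3 Dimension of the Whole Landscape

Null sets of parameters can also contribute to the dimension of the graph. Let $N=1$.

**Definition 4.1.** A *horseshoe of entropy $h$ and exponent $\chi$* is a family of intervals $I_w\subset[0,1]$, indexed by the finite words on $q\ge2$ letters, with two properties. First, $I_{w1},\dots,I_{wq}$ are disjoint subintervals of $I_w$. Second, for some integers $t_0\ge0$, $p\ge1$ and some $\kappa>0$,
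$$h=\frac{\log q}{p},\qquad \operatorname{diam}s_{t_0+p|w|}(I_w)>\kappa,\qquad |I_w|\ge\kappa e^{-\chi p|w|}.$$

Disjointness gives $h\le\chi$. With the supremum taken over all horseshoes, put
$$D(\gamma)=\max\Big\{1,\ \sup\Big(1+\frac{h+\log\gamma}{\chi}\Big)\Big\}.$$

**Theorem 4.6.** *Assume (A.1), (A.2) and $N=1$.*

*(a) Under (A.3), in any state dimension, $\dim_H\mathcal L_\gamma(\Theta)\ge D(\gamma)$ for almost every $\gamma$.*

*(b) If $n=1$, the upper box dimension of $\mathcal L_\gamma(\Theta)$ is at most $D(\gamma)$ for every $\gamma$.*

*Hence for every smooth family of interval maps and every smooth cost satisfying (A.3), the Hausdorff and box dimensions of the landscape equal $D(\gamma)$ for almost every $\gamma$.*

**Proof of (a).** Given a horseshoe, take a probability measure with $\nu(I_w)=q^{-|w|}$. An interval that contains no $I_w$ of a given generation meets at most two of that generation. Therefore
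$$\nu(I)\le Ce^{-hT_\kappa(I)}\qquad\text{and}\qquad\nu(I)\le C|I|^{h/\chi}.$$
For $\gamma_0\in(e^{-h},1)$, take the geometric mean of these bounds with weights $-\log\gamma_0/h$ and $1+\log\gamma_0/h$. This gives (2) with $D=1+(h+\log\gamma_0)/\chi$. Apply Theorem 4.5 to all rational $\gamma_0$ and to a countable family of horseshoes whose pairs $(h,\chi)$ are dense among those that occur. ∎

Part (b) is proved in Appendix B.4.

## 5 Estimating the Dimension from Samples

Let $X_\sigma$ have law $\mathcal N(\theta,\sigma^2I)$ conditioned on $\Theta$. The test proposed in [25, Section 5] compares $\log\operatorname{Var}J_\gamma(X_\sigma)$ with $\log\sigma$. We show that the ratio converges and determines the dimension.

**Theorem 5.1.** *Assume (A.1)–(A.3). For almost every $\gamma$, at almost every $\theta$ where $\lambda(\theta)$ exists and exceeds $-\log\gamma$,*
$$\lim_{\sigma\to0}\frac{\log\operatorname{Var}J_\gamma(X_\sigma)}{2\log\sigma}=\frac{-\log\gamma}{\lambda(\theta)}=N+1-\underline d_\gamma(\theta).$$

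**Proof.** Write $\alpha=-\log\gamma/\lambda(\theta)$. Proposition 4.3 bounds the variance by $C\sigma^{2\alpha-\varepsilon}$ for every $\varepsilon>0$.

Now take rationals $\alpha<\alpha_1<\alpha_2<1$. By Theorem 4.1 we may assume that, for some integer $K$, the point $\theta$ is a density point of
$$E=\{\theta':\ \mathrm{Leb}(B_\gamma(\theta',\delta))\le\delta^{N+1-\alpha_1}\text{ for all }\delta<1/K\}.$$
Suppose the variance is at most $\sigma^{2\alpha_2}$ for some small $\sigma$. By Chebyshev's inequality, $J_\gamma$ maps a subset of $E\cap\{|\theta'-\theta|\le\sigma\}$ of measure at least $C^{-1}\sigma^N$ into an interval of length $C\sigma^{\alpha_2}$. This subset is covered by $C\sigma^{\alpha_2-1}$ sets $B_\gamma(\theta',2\sigma)$ with $\theta'\in E$. Its measure is therefore at most $C\sigma^{N+\alpha_2-\alpha_1}$, which is impossible for small $\sigma$. ∎

## 6 Examples

**Logistic model.** Following [25, Example 4.2], let $F_\theta(s)=\theta s(1-s)$ on $[0,1]$, with $s_0=0.9$, $c=(1+0.1\theta^2)s^2$ and $\theta\in[3.3,3.9]$. The cost is injective in $s$, so Theorem 4.6 applies after rescaling $\theta$. We claim that
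$$D(\gamma)=1\quad\text{for }\gamma\le\tfrac12,\qquad D(\gamma)\ge1+\frac{\log(\sqrt2\,\gamma)}{\log3.9}\quad\text{for all }\gamma.$$
In particular, the landscape is fractal for almost every $\gamma>1/\sqrt2$.

The function $s_t$ is a polynomial of degree $2^t-1$ with values in $[0,1]$, so its total variation is at most $2^t$. Every horseshoe therefore has $h\le\log2$, which proves the first claim.

Say that an interval in $[3.7,3.9]$ is *crossed at time $t$* if it contains a parameter with $s_t\le1/\theta$ and a parameter with $s_t\ge1-1/\theta$. It then contains parameters with $s_t=1/\theta$ and $s_t=1-1/\theta$, and between them one with $s_t=1/2$. At the first two, $s_{t+2}=1-1/\theta$. At the third, $s_{t+2}<1/\theta$, because $\theta^3(4-\theta)<16$ on $[3.7,3.9]$. So it contains two disjoint intervals crossed at time $t+2$.

Direct calculation gives $s_5(3.7)\approx0.277>1/3.7$ and $s_5(3.8)\approx0.192<1/3.8$. Some parameter in between has $s_5=1/\theta$, and hence $s_{11}=1-1/\theta$. Also $s_{11}(3.9)\approx0.116<1/3.9$. Thus $[3.7,3.9]$ is crossed at time $11$. Finally, $|s_{t+1}'|\le\frac14+3.9|s_t'|$, so an interval crossed at time $t$ has length at least $C^{-1}3.9^{-t}$. We obtain a horseshoe with $h=\frac12\log2$ and $\chi=\log3.9$, which proves the second claim.

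**Conservative systems.** Suppose each $F_\theta$ is a volume-preserving diffeomorphism of a compact manifold, embedded in Euclidean space. Apply Oseledets' theorem, for each $\theta$, to the derivative of $(\theta,s)\mapsto(\theta,F_\theta s)$. It shows that $\lambda(\theta)$ exists for almost every pair $(\theta,s_0)$. Under (A.3), the local dimension therefore equals $N+(1+\log\gamma/\lambda)_+$ for almost every triple $(\gamma,\theta,s_0)$, however regular and chaotic orbits are interwoven.

An example is the kicked rotor $p'=p+u_\theta(q)$, $q'=q+p'$ on the torus, with any smooth feedback $u_\theta$. Two successive angles determine the state, so every smooth cost $c(q)$ with countable level sets satisfies (A.3).

**Linear systems on tori.** Let $s_{t+1}=As_t+B\theta \bmod 1$, where $A$ is an integer matrix of spectral radius $\varrho>1$ and $(A,B)$ is controllable. Then $Ds_t=\sum_{u<t}A^uB$ does not depend on $\theta$, so $\lambda=\log\varrho$ and the bound of Proposition 4.3 holds uniformly on $\Theta$. Under (A.3), the whole landscape has Hausdorff and box dimension $N+1+\log\gamma/\log\varrho$ for almost every $\gamma>1/\varrho$.

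## 7 Conclusion

For smooth deterministic systems with observable costs and almost every discount factor, sensitivity that outgrows the discount on a set of positive measure makes the landscape fractal. Where the sensitivity exponent exists, it determines the local dimension almost everywhere. Our results do not certify any single value of $\gamma$, and they do not decide whether a given system has a positive exponent. Contact dynamics and objectives averaged over policy noise lie outside our assumptions. We do not know whether the exceptional set of discount factors is always countable.

## A Stopping times

Put $X=\Theta\times\mathcal S$ and $\Phi(\theta,s)=(\theta,F_\theta s)$, so that $x_{t+1}=\Phi\circ x_t$. Define $L$ by $e^L=1+\max_X\|D\Phi\|$. Given $k\ge2$ and a cube $Q\subset\Theta$ of side $|Q|$, set
$$\|x_t\|_Q=\max_{1\le i\le k}|Q|^i\sup_Q\|D^ix_t\|.$$
If $\|x_t\|_Q\le1$, the chain rule gives $\|x_{t+1}\|_Q\le(e^L-1)\|x_t\|_Q+C_k\|x_t\|_Q^2$. Fix $\kappa_0\in(0,1)$ with $C_k\kappa_0\le1$, and define
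$$\tau(Q)=\min\{t\ge0:\|x_t\|_Q>\kappa_0\}.$$
Then $\tau(\Theta)=0$, and $\tau$ does not decrease when $Q$ shrinks. With $C_0=\max(e^L,\|x_0\|_\Theta)$,
$$\kappa_0e^{-L(\tau(Q)-t)}\le\|x_t\|_Q\le C_0\qquad(0\le t\le\tau(Q)).\tag{4}$$
The rate $L$ does not depend on $k$.

For the rest of this appendix let $N=1$. Given $\varepsilon\in(0,\frac12)$, put $B=1/\varepsilon$. Choose $k$ with $\varepsilon(k-1)>BL$, then $\kappa_0$, and then a large integer $b$. Put $\eta=b^{-\varepsilon(k-1)}$.

Let $I_j(\theta)$ be the closed $b$-adic interval of length $b^{-j}$ that contains $\theta$, taking the right one if there are two. We call $j$ its *level*. Its *children* are its $b$ subintervals of level $j+1$. The notation $3I$ means the concentric triple of $I$.

The *profile* of $I_\ell(\theta)$ is the sequence $(\tau_0,\dots,\tau_\ell)$ with $\tau_j=\tau(I_j(\theta))$. For a profile with finite entries, a level $j<\ell$ is *good* if
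$$|\tau_i-\tau_j|\le B|i-j|\log b\quad\text{for all }0\le i\le\ell,$$
and *bad* otherwise.

**Lemma A.1.** *For large $b$, the profiles with $\tau_\ell\le T$ satisfy*
$$b^\ell\le Ce^{LT},\qquad b^{\#\{\text{bad levels}\}}\le e^{2\varepsilon T},\qquad\sum_{\text{profiles}}4^\ell\le Ce^{\varepsilon T}.$$

**Proof.** The first bound follows from (4) at $t=0$, since $\|x_0\|_I\le C_0|I|$.

Take the least $j$ for which goodness fails because of some $i>j$. Mark the levels in $[j,i)$ and repeat from $i$. The marked blocks are disjoint, and each has length less than $(\tau_i-\tau_j)/(B\log b)$. So at most $\varepsilon T/\log b$ levels fail in this way. Failures with $i<j$ are symmetric. This proves the second bound.

The number of profiles with a given $\ell$ is at most $\binom{T+\ell}{\ell}\le e^{\varepsilon T/2}(1-e^{-\varepsilon/2})^{-\ell-1}$. Since $\ell\le(LT+C)/\log b$, the third bound holds for large $b$. ∎

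Suppose $t=\tau(I)<\infty$. Call a child $I'$ of $I$ *active* if $\tau(I')\le t+B\log b$. If $j$ is good, then $I_{j+1}(\theta)$ is an active child of $I_j(\theta)$.

**Lemma A.2.** *For large $b$ the following holds. Let $I$ be $b$-adic with $t=\tau(I)<\infty$. Let $Z\subset I$ satisfy either $\operatorname{diam}x_t(Z)\le\eta$, or $|I||x_t'|\le2\eta$ on $Z$. Then at most $b^{2\varepsilon}-2$ active children $I'$ have $3I'\cap Z\neq\emptyset$.*

**Proof.** Constants in this proof do not depend on $b$. Cut $I$ into $\lceil b^\varepsilon\rceil$ equal pieces. On a piece $U$, let $P$ be the Taylor polynomial of $x_t$ of degree $k-1$ at an endpoint. By (4),
$$|I|^i|(x_t-P)^{(i)}|\le C_0b^{-\varepsilon(k-i)}\quad\text{on }U,\qquad0\le i\le k.$$
Hence $Z\cap U$ lies in a set $W\subset U$ of the form $\{|P-y|\le C\eta\}$ or $\{|I||P'|\le C\eta\}$. This is a sublevel set of a polynomial of degree at most $2k-2$, so it has at most $2k$ components.

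If a child $I'$ lies in $W$, then Markov's inequality for polynomials and the remainder bounds give
$$\|x_t\|_{I'}\le C\eta<\kappa_0b^{-BL}.$$
By (4), such a child is not active. So if the triple of an active child meets a component of $W$, it contains an endpoint of that component. A point lies in at most four triples. The total count is at most $16k\lceil b^\varepsilon\rceil\le b^{2\varepsilon}-2$. ∎

## B Proofs omitted in Section 4

### B.1 Proof of Proposition 4.3

We use dyadic cubes, writing $Q_j(\theta)$ for the one of side $2^{-j}$ containing $\theta$. For each $k$ fix a value of $\kappa_0$. Let $P_{t,Q}$ be the Taylor polynomial of $Dx_t$ of degree $k-2$ at the center of $Q$.

The Remez inequality [5] states that a polynomial $P$ of degree at most $k$ satisfies $\|P\|<r\sup_Q\|P\|$ on at most a fraction $Cr^{1/k}$ of $Q$. By Borel–Cantelli, for almost every $\theta$, every $k$ and all large $\ell$,
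$$\|P_{t,Q}(\theta)\|\ge\ell^{-5k}\sup_Q\|P_{t,Q}\|\qquad\text{for }Q=Q_j(\theta),\ j\le\ell,\ t\le\ell^2.\tag{5}$$
Likewise, for almost every $\theta$ and all large $\ell$, the cube $Q_\ell(\theta)$ contains the ball of radius $\ell^{-2}2^{-\ell}$ about $\theta$.

Fix such a $\theta$, and let $\lambda>\lambda'>\lambda_+(\theta)$. Choose an integer $q$ with $(\lambda+L)/q<\lambda-\lambda'$, and then $k>qL/\lambda$ with $k\ge2$. Write $\tau_j=\tau(Q_j(\theta))$ and $T=\ell\log2/\lambda$. We claim that $\tau_\ell>T$ for all large $\ell$.

Suppose that $\tau_\ell\le T$, and put $w=\lfloor\ell/q^2\rfloor$. Some $j\in\{\ell-w,\ell-2w,\dots,\ell-qw\}$ has $\tau_{j+w}-\tau_j\le T/q$. For $t=\tau_j$ and $Q=Q_{j+w}(\theta)$, (4) gives
$$\|x_t\|_Q\ge\kappa_0e^{-LT/q},\qquad |Q|^k\sup_Q\|D^kx_t\|\le C_02^{-kw}.$$
By the choice of $k$, the quantity $2^{-kw}$ is exponentially smaller than $e^{-LT/q}$. Taylor's theorem and the equivalence of norms on polynomials give
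$$\|x_t\|_Q\le C|Q|\sup_Q\|P_{t,Q}\|+C2^{-kw},\qquad |Q|\,\|Dx_t(\theta)-P_{t,Q}(\theta)\|\le C2^{-kw}.$$
With (5) and $|Q|\le e^{-\lambda T(1-1/q)}$, we obtain
$$\|Dx_t(\theta)\|\ge C^{-1}\ell^{-5k}e^{(\lambda-(\lambda+L)/q)T}.$$
But $t\le T$ implies $\|Dx_t(\theta)\|\le Ce^{\lambda'T}$. This is a contradiction for large $\ell$, and the claim follows.

For large $t$, take $\ell=\lceil\lambda t/\log2\rceil$. The claim gives $\|Dx_t\|\le2^\ell$ on the ball of radius $\ell^{-2}2^{-\ell}$ about $\theta$. Since $c$ is bounded on $X$, for all $t$ and $\theta'$ we get
$$|c_t(\theta')-c_t(\theta)|\le C(1+t)^2\min\{1,e^{\lambda t}|\theta'-\theta|\}\le C(1+t)^2e^{\alpha\lambda t}|\theta'-\theta|^\alpha.$$
Choose $\lambda$ with $\gamma e^{\alpha\lambda}<1$, multiply by $\gamma^t$ and sum. ∎

### B.2 Proof of Proposition 4.4

We first make (A.3) uniform.

**Lemma B.1.** *Given $h,\eta>0$, there are $\zeta>0$, $t_*\in\mathbb N$ and $C$ such that the following holds for every integer $R\ge0$. Suppose that on $Y\subset X$ the coordinate $\theta$ and the functions $c\circ\Phi^t$, $0\le t\le R+t_*$, each oscillate by at most $\zeta$. Then $Y$ is a union of at most $Ce^{hR}$ sets $Z$ with $\operatorname{diam}\Phi^tZ\le\eta$ for $0\le t\le R$.*

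**Proof.** For $x\in X$, the points with the same parameter and cost sequence as $x$ form a compact set. By (A.3), it is covered by finitely many open Bowen balls for $\Phi$, of radius $\eta/2$ and lengths $r_i\ge1$, with $\sum e^{-hr_i}\le1$. By compactness there are $\zeta_x>0$ and $t_x$ such that these balls cover all points whose parameter and costs up to time $t_x$ are within $2\zeta_x$ of those of $x$.

The corresponding open sets with tolerance $\zeta_x$ cover $X$. Take a finite subcover. Let $\zeta$ be the least $\zeta_x$, let $t_*$ be the largest $t_x$, and let $r_*$ be the largest length that occurs. Any $Y$ as in the statement is covered by the Bowen balls attached to one of the chosen points.

We show by induction on $R$ that $e^{h(R+r_*)}$ sets suffice. For $-r_*\le R<0$ there is no condition, and one set suffices. For $R\ge0$, split $Y$ into its intersections $Y_i$ with the balls, and apply the inductive hypothesis to $\Phi^{r_i}Y_i$ with $R-r_i$. This uses at most $\sum_ie^{h(R-r_i+r_*)}\le e^{h(R+r_*)}$ sets. ∎

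It suffices to prove the proposition with the bound $Ce^{(4L+3)\varepsilon T}$, for $\varepsilon<\frac12$.

**Step 1: constants.** Choose the constants of Appendix A so that, in addition,
$$e^{-k/B}\le\gamma_0/2,\qquad\kappa_0\le\kappa,\qquad2k\le b^{2\varepsilon}.$$
Then $T_\kappa(I)\ge\tau(I)$. Apply Lemma B.1 with this $\eta$ and with $h=\varepsilon/B$ to obtain $\zeta$ and $t_*$. Next choose a large integer $M_1$, specified in Step 3, with $b^{-M_1}\le\zeta$. Then choose an integer $M>M_1$, specified in Step 4, and put $R=\lceil BM\log b\rceil$. The constants $m$ and $\omega$ are chosen last. None of these depends on $T$, $G$ or $A$.

**Step 2: classes.** For $\theta\in A$, let $\ell$ be the last level with $\tau(I_\ell(\theta))\le T$. It exists by Lemma A.1. Call $j<\ell$ *rich* if $I_j(\theta)$ has more than $2k$ children of the form $I_{j+1}(\theta')$ with $\theta'\in A$.

Group the points of $A$ according to the profile of $I_\ell(\theta)$ and the set of rich levels. By Lemma A.1 there are at most $Ce^{\varepsilon T}$ classes. Fix a class $A'$, and let $n_j$ be the number of intervals $I_j(\theta)$ with $\theta\in A'$. The class is covered by $n_{\ell+1}\le bn_\ell$ intervals with $\tau>T$. It remains to prove
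$$n_\ell\le Ce^{(4L+2)\varepsilon T}.\tag{6}$$

**Step 3: costs agree below a good rich level.** Let $j$ be good and rich, and let $\theta_0,\theta_1\in A'$ satisfy $I_{j+M_1}(\theta_0)=I_{j+M_1}(\theta_1)$. We claim that
$$|c_u(\theta_0)-c_u(\theta_1)|\le\zeta\qquad(\tau_j\le u\le\tau_j+R+t_*).\tag{7}$$

Suppose this fails for some $u$. Put $I=I_j(\theta_0)$. Among the children that witness richness, discard $I_{j+1}(\theta_0)$ and its neighbors, and keep every second remaining one. This gives points $\theta_2,\dots,\theta_k\in A\cap I$ at distance at least $|I|/b$ from one another and from $\theta_0,\theta_1$. Consider the normalized divided difference
$$\Lambda g=\sum_{i=0}^kw_ig(\theta_i),\qquad w_i=\frac{\prod_{l\ne0}(\theta_0-\theta_l)}{\prod_{l\ne i}(\theta_i-\theta_l)}.$$
It annihilates polynomials of degree less than $k$. Its weights satisfy
$$w_0=1,\qquad|1+w_1|\le(1+b^{1-M_1})^{k-1}-1,\qquad|w_i|\le b^{k-M_1}\quad(i\ge2).$$
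Choose $M_1$ so large that these bounds force
$$|1+w_1|+\sum_{i\ge2}|w_i|\le\min\Big\{1,\frac{\zeta}{1+2\max_X|c|}\Big\}.$$
Then $\sum|w_i|\le3$ and $|\Lambda c_u|\ge\zeta/2$. Taylor's theorem also gives $|\Lambda g|\le3|I|^k\sup_I|g^{(k)}|$.

For $0\le t<\tau_j$, choose $1\le i\le j$ with $\tau_{i-1}\le t<\tau_i$. Since $\|x_t\|_{I_i(\theta_0)}\le\kappa_0$, the chain rule gives $|\Lambda c_t|\le Cb^{-k(j-i)}$. Goodness gives $\tau_j-t\le B(j-i+1)\log b$. Therefore
$$|\Lambda c_t|\le Cb^ke^{-k(\tau_j-t)/B}\le Cb^k(\gamma_0/2)^{\tau_j-t}.$$

It follows that $H(z)=\sum_{t\ge0}z^{t-\tau_j}\Lambda c_t$ belongs to the family $\mathcal H$ of Laurent series $\sum_{l\in\mathbb Z}h_lz^l$ with
$$|h_l|\le C\ \ (l\ge0),\qquad|h_l|\le C(\gamma_0/2)^{|l|}\ \ (l<0),\qquad\max_{0\le l\le R+t_*}|h_l|\ge\zeta/2.$$
This family depends only on the constants of Step 1. It is compact under locally uniform convergence on the annulus $\gamma_0/2<|z|<1$, and it does not contain $0$.

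For each $(H,\gamma)\in\mathcal H\times\Gamma$, some derivative of $H$ at $\gamma$ is nonzero. By compactness there is $m\ge1$ with $\max_{0\le i\le m}|H^{(i)}(\gamma)|\ge C^{-1}$ throughout $\mathcal H\times\Gamma$. The derivatives of order $m+1$ are uniformly bounded there. Taylor's theorem and the equivalence of norms on polynomials give
$$\max_G|H|\ge C^{-1}|G|^m-C|G|^{m+1}.$$
Passing to a short subinterval when $G$ is long, we find $\omega\in(0,1)$ with
$$\max_G|H|\ge4\omega|G|^m\quad\text{for all }H\in\mathcal H\text{ and all intervals }G\subset\Gamma.$$

On the other hand, $\sum w_i=0$ and $\tau_j\le T$. So for $\gamma\in G$, (1) gives
$$|H(\gamma)|=\gamma^{-\tau_j}|\Lambda J_\gamma|\le3\omega|G|^m\gamma_0^T\gamma^{-\tau_j}\le3\omega|G|^m.$$
This contradiction proves (7).

**Step 4: counting.** We always have $n_{j+1}\le bn_j$. If $j$ is not rich, then $n_{j+1}\le b^{2\varepsilon}n_j$.

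Suppose $j$ is good and rich, with $j+M\le\ell$. Split $A'$ according to $I_{j+M_1}(\theta)$, into at most $b^{M_1}n_j$ parts. By (7), Lemma B.1 applies to the image of each part under $x_{\tau_j}$. So each part is a union of at most $Ce^{hR}\le Cb^{\varepsilon M}$ sets $Z$ with $\operatorname{diam}x_t(Z)\le\eta$ for $\tau_j\le t\le\tau_j+R$. Here $C$ does not depend on $M$.

Since $j$ is good, these times include $\tau_i$ for all $j\le i\le j+M$. By Lemma A.2, at each good level $i$ in this range, the points of $Z$ in one interval of level $i$ occupy at most $b^{2\varepsilon}$ children. If $[j,j+M)$ contains $\beta$ bad levels, it follows that
$$n_{j+M}\le Cb^{M_1+3\varepsilon M+\beta}n_j\le b^{4\varepsilon M+\beta}n_j,$$
provided $M$ is chosen with $Cb^{M_1}\le b^{\varepsilon M}$.

Start at level $0$. Advance by $M$ levels from a good rich level and by one level otherwise, until fewer than $M$ levels remain. Multiplying the bounds gives
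$$n_\ell\le b^{M+4\varepsilon\ell+\#\{\text{bad levels}\}}.$$
Lemma A.1 now yields (6). ∎

### B.3 Proof of Theorem 4.5

Let $\mathcal P$ be a bounded set of real polynomials of degree at most $d$, where $d\ge1$, with the metric of $C^d([0,1])$. We use the following case of [28, Theorem 1.11 and Example 1.10].

**Theorem (Zahl).** *Given $\varepsilon>0$, the following holds for all small $\delta$. Suppose $\mathcal F\subset\mathcal P$ has at most $r/\delta$ elements in each ball of radius $r\ge\delta$. Then*
$$\Big\|\sum_{P\in\mathcal F}\mathbf 1_{P^\delta}\Big\|_{L^{(d+1)/d}(\mathbb R^2)}\le\delta^{-\varepsilon}(\delta\,\#\mathcal F)^{d/(d+1)},$$
*where $P^\delta$ is the $\delta$-neighborhood of the graph of $P$ over $[0,1]$.*

We need a version for measures.

**Lemma B.2.** *Let $\varepsilon>0$ and let $\delta$ be a small power of $1/2$. Suppose a finite Borel measure $\mu$ on $\mathcal P$ gives mass at most $Kr$ to each ball of radius $r\ge\delta$. Then*
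$$\int_0^1\!\!\int\mu\{P':|P'(u)-P(u)|\le3\delta\}^{1/d}\,d\mu(P)\,du\le C(K\delta^{1-\varepsilon})^{1/d}\mu(\mathcal P),$$
*where $C$ depends only on $d$, $\varepsilon$ and $\mathcal P$.*

**Proof.** Partition the coefficient space into dyadic cubes of side $\delta$. Each has mass at most $a=CK\delta$. List the cubes that meet $\mathcal P$ so that those inside any larger dyadic cube are consecutive. Place half-open segments end to end on a line in this order, with lengths equal to the masses. Select the cubes whose segments meet $a(\mathbb Z+\xi)$, where $\xi$ is uniform in $[0,1]$.

A cube $Q$ is selected with probability $\mu(Q)/a$. A dyadic cube of side $r\ge\delta$ contains at most $Cr/\delta$ selected cubes. The set $\mathcal F$ of selected centers is also $C^{-1}\delta$-separated. It therefore satisfies Zahl's hypothesis at the scale $\delta/C'$, for a large constant $C'$ and a slightly larger $\mathcal P$.

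Put $g(u,y)=\mu\{P:|P(u)-y|\le4\delta\}$. Then
$$g(u,y)\le a\,\mathbb E\sum_{P\in\mathcal F}\mathbf 1\{|P(u)-y|\le C\delta\}.$$
Each strip on the right is covered by a fixed finite set of vertical translates of $P^{\delta/C'}$. Jensen's inequality and Zahl's theorem, applied with $\varepsilon/(d+1)$, give
$$\int_0^1\!\!\int_{\mathbb R}g^{1+1/d}\,dy\,du\le Ca^{1+1/d}\delta^{1-\varepsilon/d}\,\mathbb E\#\mathcal F\le C\delta(K\delta^{1-\varepsilon})^{1/d}\mu(\mathcal P).$$
The integrand in the lemma is at most $g(u,y)^{1/d}$ whenever $|y-P(u)|\le\delta$. Averaging over these $y$ bounds the integral in the lemma by $(2\delta)^{-1}\iint g^{1+1/d}$. ∎

**Proof of Theorem 4.5.** By (2), $\nu$ has no atoms. Fix $\Gamma=[\gamma_0,\gamma_1]\subset(0,1)$ and $\varepsilon>0$, and take $m,\omega$ from Proposition 4.4. Choose $d\ge1$ with $(d+1)\varepsilon>m$. For a small dyadic $\delta$, cut $\Gamma$ into $\lceil\delta^{-\varepsilon/m}\rceil$ equal intervals $G$. Then $|G|^m\ge C^{-1}\delta^\varepsilon$.

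Fix $G$ and parametrize it affinely by $u\in[0,1]$. Let $P_\theta(u)$ be the Taylor polynomial in $u$ of $J_\gamma(\theta)$, of degree $d$, at $u=0$. Each derivative of $J_\gamma(\theta)$ in $\gamma$ is bounded on $\Gamma\times\Theta$. So the $P_\theta$ lie in a fixed bounded set $\mathcal P$, and
$$|J_\gamma(\theta)-P_\theta(u)|\le C|G|^{d+1}\le\delta.$$

Let $I$ be the intersection of $[0,1]$ with the triple of a dyadic interval of length $\delta$. Let $\mu$ be the image of $\nu|_I$ under $\theta\mapsto P_\theta$. Let $A\subset I$ be the preimage of a ball of radius $r\ge\delta$. For each $\gamma\in G$, the oscillation of $J_\gamma$ on $A$ is at most $4r$.

If $4r>\omega|G|^m$, then $\nu(A)\le\nu(I)\le C\delta^{D-1}\le C\delta^{D-1-\varepsilon}r$.

Otherwise let $T\ge0$ be the largest integer with $4r\le\omega|G|^m\gamma_0^T$. Then $\delta\le\gamma_0^T\le C\delta^{-\varepsilon}r$. Intersect the intervals given by Proposition 4.4 with $I$ and apply (2). This gives
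$$\nu(A)\le Ce^{\varepsilon T}\delta^{D-1}\gamma_0^T\le C\delta^{D-1-\varepsilon'}r,\qquad\varepsilon'=\varepsilon+\varepsilon/|\log\gamma_0|.$$

Thus Lemma B.2 applies with $K=C\delta^{D-1-\varepsilon'}$. If $\theta$ lies in the dyadic interval that defines $I$, then every $\theta'\in B_\gamma(\theta,\delta)$ lies in $I$ and satisfies $|P_{\theta'}(u)-P_\theta(u)|\le3\delta$. Summing over $I$, and over $G$ with weight $|G|$, we get
$$\int_\Gamma\int\left(\frac{\nu(B_\gamma(\theta,\delta))}{\delta^{D-\varepsilon'-2\varepsilon}}\right)^{1/d}d\nu(\theta)\,d\gamma\le C\delta^{\varepsilon/d}.$$
The right side is summable over dyadic $\delta$, so the integrand tends to zero for almost every $(\gamma,\theta)$. Letting $\varepsilon\to0$ and $\gamma_1\to1$ along sequences proves (3). The last assertion follows from Section 3.3. ∎

### B.4 Proof of Theorem 4.6(b)

Fix $\gamma$, write $D=D(\gamma)$, and use the constants of Appendix A. The main estimate is
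$$\#\{I\text{ of level }\ell:\tau(I)=T\}\le Ce^{(3L+3)\varepsilon T}b^{(D-1)\ell}\gamma^{-T}.\tag{8}$$

**Step 1: loops.** Put $\rho=\eta/(10b)$, and cover $\mathcal S\subset\mathbb R$ by $W$ grid cells of length $\rho$. We will choose a large integer $M$, and then a large integer $j_0$ with $b^{-j_0}\le\eta$. Represent each interval in (8) by its midpoint $\theta$.

Call a level $j<\ell$ *steep* for $\theta$ if it is good, $j\ge j_0$, $3I_{j+1}(\theta)\subset I_j(\theta)$, and $|s_{\tau_j}'|\ge\eta b^j$ on $3I_{j+1}(\theta)$. Its *label* is the cell $U$ containing $s_{\tau_j}(\theta)$. At a steep level, $s_{\tau_j}$ is strictly monotone on $3I_{j+1}(\theta)$, and its image contains $9U$.

Cut the levels into windows of length $M$. In each window, take the first steep level $j$ and the last steep level $j'\ge j$ with the same label. Call $[j,j']$ a *loop*, and repeat after $j'$. A window has at most $W$ loops, and they contain all its steep levels. The loops and their labels can be specified in at most $(M^2W+1)^W\le2^M$ ways per window, for large $M$.

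Group the midpoints by profile, set of steep levels, and labelled loops. By Lemma A.1 there are at most $Ce^{\varepsilon T}$ classes. Fix one, and let $n_j$ count its intervals of level $j$. If $j\ge j_0$ is good but not steep, apply Lemma A.2 to $Z=\{|s_{\tau_j}'|<\eta b^j\}$ and add the two outer children. This gives $n_{j+1}\le b^{2\varepsilon}n_j$.

**Step 2: a loop yields a horseshoe.** Let $[j,j']$ be a loop with label $U$. Put $t=\tau_j$ and $p=\tau_{j'}-\tau_j\le BM\log b$. We claim that
$$n_{j'+1}\le C_1b^{(D-1)(j'-j)}\gamma^{-p}n_j,\tag{9}$$
with $C_1\ge1$ independent of $M$ and $j_0$. This is trivial if $b^{j'-j}<C_0/\rho$, so assume the opposite.

Fix an interval $I$ of the class at level $j$, and a child $I'$ in the class. Among the intervals of the class at level $j'+1$ inside $I'$, keep at least a quarter, say $K_1,\dots,K_q$, with disjoint triples. These triples lie in $I'$.

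The intervals $V_i=s_t(3K_i)$ are disjoint and meet $U$. By (4) they have length at most $C_0b^{j-j'}\le\rho$. So $V_i\subset3U$, while $s_{t+p}(3K_i)\supset9U$. In particular $p\ge1$. Differentiating $s_{t+p}(\theta)=F_\theta^p(s_t(\theta))$ gives
$$s_{t+p}'=(\partial_sF_\theta^p)\,s_t'+\partial_\theta F_\theta^p.\tag{10}$$
On $3K_i$ we have $|s_t'|\ge\eta b^j$ and $|s_{t+p}'|\le C_0b^{j'}$. The first two derivatives of $(\theta,s)\mapsto F_\theta^p(s)$ on $X$ are bounded in terms of $M$, and $|I|\le b^{-j_0}$. So if $j_0$ is large, the following statements hold simultaneously for all $\theta\in I$:

- $|\partial_sF_\theta^p|\le\Delta:=3C_0b^{j'-j}/\eta$ on each $V_i$.
- Each $V_i$ contains two points, independent of $\theta$, that $F_\theta^p$ sends to the left and to the right of $3U$, respectively.

Choose $I_\emptyset\subset3I'$ with $s_t(I_\emptyset)=3U$. Suppose that $s_{t+p|w|}(I_w)=3U$. For each $i$, choose a subinterval of $I_w$ mapped exactly onto $V_i$. These subintervals are disjoint. By the intermediate value theorem, each contains an interval $I_{wi}$ with $s_{t+p(|w|+1)}(I_{wi})=3U$.

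Applying (10) at successive times gives $|s_{t+p|w|}'|\le C\Delta^{|w|}$ on $I_w$, with $C$ independent of $w$. Hence $|I_w|\ge C^{-1}\Delta^{-|w|}$. If $q\ge2$, we have built a horseshoe with $h=(\log q)/p$ and $\chi=(\log\Delta)/p$. The definition of $D$ then gives
$$q\le\Delta^{D-1}\gamma^{-p}.$$
This also holds if $q=1$. There are at most $b$ choices of $I'$, and $D\le2$, so (9) follows.

**Step 3: covering the graph.** Choose $M$ so that also $C_1^{W/M}\le b^\varepsilon$. There are at most $W(\ell/M+1)$ loops. Multiplying the bounds over the loops and the remaining levels gives
$$n_\ell\le Cb^{3\varepsilon\ell+\#\{\text{bad levels}\}}\,b^{(D-1)\ell}\gamma^{-T}.$$
Summing over classes and using Lemma A.1 proves (8).

Put $\varepsilon''=(3L+3)\varepsilon/|\log\gamma|$. The intervals of level $\ell$ with $\gamma^{\tau(I)}<b^{-\ell}$ contribute at most $1$ to $\sum\gamma^{\tau(I)}$. Applying (8) to the others yields
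$$\sum_{I\text{ of level }\ell}\gamma^{\tau(I)}\le Cb^{(D-1+\varepsilon'')\ell}.\tag{11}$$

Let $I$ have level $\ell$ and profile $(\tau_j)$, now allowing infinite entries. If $j<\ell$ and $\tau_j\le t<\tau_{j+1}$, then $|x_t'|\le b^{j+1}$ on $I$, so $\operatorname{osc}_Ic_t\le Cb^{j-\ell}$. For $t\ge\tau_\ell$ the oscillation is bounded by a constant. Hence
$$\operatorname{osc}_IJ_\gamma\le C\sum_{j\le\ell}\gamma^{\tau_j}b^{j-\ell}.$$
An interval of level $j$ has $b^{\ell-j}$ descendants of level $\ell$. So (11) gives $\sum_I\operatorname{osc}_IJ_\gamma\le Cb^{(D-1+\varepsilon'')\ell}$. The graph is therefore covered by $Cb^{(D+\varepsilon'')\ell}$ squares of side $b^{-\ell}$. Letting $\varepsilon\to0$ completes the proof. ∎

## C Proof of Proposition 3.1

Put $r=N+2n$, and let $\mathcal V$ be the space of polynomials in $s$ of degree at most $2r+1$. These interpolate arbitrary values at any $2r+2$ points. For $y=(\theta,s,s')\in\mathbb R^r$, define the signed measures $m_t(y)=\delta_{F_\theta^ts}-\delta_{F_\theta^ts'}$.

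Fix times $t_0<\dots<t_r$, and consider the smooth map
$$(y,P)\longmapsto\Big(\int(c(\theta,\cdot)+P)\,dm_{t_i}(y)\Big)_{0\le i\le r}\in\mathbb R^{r+1}.$$
Its derivative in $P$ is onto for $y$ in an open set $O$. By interpolation, $O$ contains every $y$ for which the $m_{t_i}(y)$ are linearly independent. The zero set of the map in $O\times\mathcal V$ is a manifold of dimension $\dim\mathcal V-1$, so its projection to $\mathcal V$ is null. Discard these projections for all choices of times.

For any remaining $P$, suppose $s$ and $s'$ have the same cost sequence under $c+P$ at the parameter $\theta$. Then the measures $m_t(y)$ span a finite-dimensional space, so their supports lie in one finite set. Either some $m_t(y)$ vanishes and the two orbits merge, or both orbits are finite.

The states that share the cost sequence of $s$ therefore lie in the countable union of the sets
$$\{s'\in\mathcal S:F_\theta^ts'=F_\theta^ts\}\qquad\text{and}\qquad\{s'\in\mathcal S:F_\theta^ts'=F_\theta^{t'}s'\},\quad t<t'.$$
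Within any one of these sets, two orbits that are $\eta$-close on a fixed initial time interval stay $\eta$-close forever. So each set is covered by a bounded number of Bowen balls of radius $\eta$ and arbitrary length, and has zero entropy. This proves (A.3). ∎
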